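# Convex Quartics of Kantorovich Type and the Limits of Sum-of-Squares Convexity Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an eigenbasis of its matrix, the Kantorovich function is a quartic form $\sum M_{ij}x_i^2x_j^2$, and the convexity of such a form is a semi-infinite linear matrix inequality in $M$. The standard way to make this condition finite is to ask for a sum-of-squares decomposition of the Hessian. We prove that this replacement can fail even approximately. For arbitrarily large $n$, we construct an explicit convex form of this type in $n$ variables whose unit ball cannot be approximated within a factor $n^c$ by $2^{n^c}$ polynomial inequalities having convexity certificates of degree at most $n^c$. Here $c>0$ is an absolute constant, and the certificates may have arbitrary denominators. Consequently, there is a Banach space with a quartic polynomial norm that has no equivalent sos-convex polynomial norm of any degree. The construction rests on an exact description of the solutions of the semi-infinite inequality. This description also shows that testing the inequality becomes NP-hard just outside the range of coefficients occupied by Kantorovich functions.

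## 1 Introduction

Let $A$ be a positive definite matrix with eigenvalues $\lambda_1,\dots,\lambda_n$, and let
$$K(x)=(x^TAx)(x^TA^{-1}x)$$
be its Kantorovich function. After an orthogonal change of variables, $K$ takes the form
$$p_M(x)=\sum_{i,j=1}^n M_{ij}x_i^2x_j^2,$$
with $M_{ij}=\frac12(\lambda_i/\lambda_j+\lambda_j/\lambda_i)$. For an arbitrary symmetric $M$, we call $p_M$ a *quartic of Kantorovich type*. It is convex exactly when
$$\tfrac14\nabla^2p_M(x)=\operatorname{diag}\Big(\sum_jM_{ij}x_j^2\Big)+2\,(M_{ij}x_ix_j)_{i,j}\succeq0\quad\text{for all }x\in\mathbb R^n. \tag{1}$$
With $M_{ii}=1$ and $M_{ij}=\Delta_{ij}/2$, this is the semi-infinite linear matrix inequality (LMI) studied by Zhao [15]. He showed that the convexity of $K$ forces the condition number bound $\kappa(A)\le3+2\sqrt2$, and that this bound suffices when $n=2$. Lin and Sinnamon [10] proved that it suffices for every $n$.

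Other solutions of (1) cannot be recognized from pairs of variables. For example,
$$x_1^4+x_2^4+x_3^4+6x_1^2(x_2^2+x_3^2)$$
is convex on every coordinate plane, but not on the plane $x_2=x_3$. This leads to two questions. What are the solutions of (1)? Can the semi-infinite condition be replaced by a finite one, at least approximately?

The usual finite replacement is the *sos-convexity* of Helton and Nie [9]: the Hessian should equal $Z^TZ$ for a polynomial matrix $Z$. We allow more. A polynomial $F$ has a *convexity certificate of degree $D$* if
$$\sigma(x)\nabla^2F(x)=Z(x)^TZ(x),\qquad \deg F+\deg\sigma\le D, \tag{2}$$
where $Z$ is a polynomial matrix and $\sigma$ is a nonzero nonnegative polynomial. Such an $F$ is convex. Conversely, every convex polynomial has a certificate of some degree [8].

Our main result, Theorem 4.3, concerns an explicit convex quartic $p$ of Kantorovich type and its unit ball $B=\{p\le1\}\subset\mathbb R^n$. Suppose that a set $S$ is defined by $m$ polynomial inequalities with certificates of degree $D$, and that $B\subseteq S\subseteq\Gamma B$. We prove that
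$$\Gamma\,D^3\log(2m)\ge c\,n^{1/96}.$$
Thus one convex quartic inequality can be out of reach of these conditions, even if we may change the polynomial, raise its degree, introduce denominators and use many inequalities. Apart from the exponents, the bound is best possible in each parameter. Indeed, every symmetric convex body is within a factor $\sqrt n$ of an ellipsoid. It is also within a constant factor of a polytope with $e^{O(n)}$ facets, and of a sublevel set of an sos-convex form of degree $O(n)$ [1].

Ahmadi and Parrilo [3] determined the degrees and dimensions in which convexity and sos-convexity differ. Naskar and Singh [12] recently studied the difference for another structured class of quartics. Blekherman [4] and Saunderson [13] found convex forms that are not even sums of squares. Their quartics lie within a constant factor of $\|x\|_2^4$, so they present no obstacle to approximation. Degree bounds for denominators in the exact representation of a nonnegative polynomial appear in [5]. Our bound applies to all approximating polynomials at once, and our form $p$ is itself a sum of squares of monomials with positive weights.

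Some of the ideas used below have earlier sources. The construction was suggested by the local versus global phenomena for metrics in [7], and it uses the lines of Wenger's graphs [14]. Detecting the absence of smooth square roots from Taylor coefficients is familiar from [6]. Here we need a quantitative version for Hessians, at points where they need not be singular.

Section 2 describes the solutions of (1) and those of its sos version. It also strengthens the NP-hardness theorem of [2] to quartics of Kantorovich type. Section 3 constructs $p$, Section 4 proves the main result, and Section 5 lists some remaining questions.

*Notation:* $J$ is the all-ones matrix, and $e_i$ are the coordinate vectors. Absolute values of vectors and the relation $\le$ between matrices are understood entrywise. We write $F^{(k)}(y)[x_1,\dots,x_k]$ for the $k$th derivative, shortened to $F^{(k)}(y)[x^k]$ when the directions coincide. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

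## 2 Necessary and sufficient conditions for the convexity of $p_M$

The quadratic form of the matrix in (1) is
$$\tfrac14\,v^T\nabla^2p_M(x)v=\sum_{i,j}M_{ij}\big(x_j^2v_i^2+2x_iv_ix_jv_j\big). \tag{3}$$
Its nonnegativity can be tested with one vector in place of two.

**Theorem 2.1.** *The form $p_M$ is convex if and only if $M\ge0$ and*
$$|z|^TM|z|+2z^TMz\ge0\quad\text{for all }z\in\mathbb R^n. \tag{4}$$

*Proof.* Suppose that (3) is nonnegative. Taking $x=e_j$ and $v=e_i$ gives $M_{ij}\ge0$. Taking $x_i=\sqrt{|z_i|}$ and $v_i=\operatorname{sign}(z_i)x_i$ gives (4).

Conversely, put $z_i=x_iv_i$. Since $x_j^2v_i^2+x_i^2v_j^2\ge2|z_i||z_j|$ and $M\ge0$, the expression (3) is at least the left side of (4). $\Box$

The sos version has an equally short description.

**Theorem 2.2.** *The form $p_M$ is sos-convex if and only if there is a matrix $Q\succeq0$ with $M\le Q\le3M$.*

*Proof.* Given $Q$, put $z_i=x_iv_i$ and write (3) as
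$$z^TQz+\sum_i(3M_{ii}-Q_{ii})z_i^2+\sum_{i<j}\Big[M_{ij}(x_i^2v_j^2+x_j^2v_i^2)+2(2M_{ij}-Q_{ij})x_iv_jx_jv_i\Big].$$
Each bracket is a positive semi-definite quadratic form in $(x_iv_j,x_jv_i)$, because $|2M_{ij}-Q_{ij}|\le M_{ij}$. Hence (3) is a sum of squares of bilinear forms.

Conversely, if $p_M$ is sos-convex, then by homogeneity (3) equals $\|\sum_{i,j}c_{ij}x_iv_j\|_2^2$ for some vectors $c_{ij}$. Comparing coefficients gives, for $i\ne j$,
$$\|c_{ii}\|_2^2=3M_{ii},\qquad \|c_{ij}\|_2^2=M_{ij},\qquad \langle c_{ii},c_{jj}\rangle+\langle c_{ij},c_{ji}\rangle=2M_{ij}.$$
By the Cauchy–Schwarz inequality, the Gram matrix $Q$ of the vectors $c_{ii}$ satisfies $M\le Q\le3M$. $\Box$

In the range $\Delta_{ij}\ge2$ considered in [15], the two conditions agree. The convexity statement for $K$ below is due to [10].

**Corollary 2.3.** *Let $M_{ii}=1$ and $M_{ij}=\Delta_{ij}/2$ for $i\ne j$, with all $\Delta_{ij}\ge2$. Then (1) holds if and only if all $\Delta_{ij}\le6$, and in that case $p_M$ is sos-convex. In particular, both the convexity and the sos-convexity of $K$ are equivalent to $\kappa(A)\le3+2\sqrt2$.*

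*Proof.* For necessity, take $z=e_i-e_j$ in (4). For sufficiency, take $Q=3J$ in Theorem 2.2. For $K$, the largest $\Delta_{ij}$ is $\kappa(A)+1/\kappa(A)$. $\Box$

The situation changes as soon as the lower endpoint $2$ is relaxed.

**Theorem 2.4.** *Fix a rational $\varepsilon\in(0,1/2]$. Deciding (1) is NP-hard, even when $M_{ii}=1$ and $\Delta_{ij}=2M_{ij}\in[2-2\varepsilon,6]$ for all $i\neq j$.*

*Proof.* Let $G$ be the adjacency matrix of a graph with clique number $\omega$, and put $M'=J-\varepsilon G$. The Motzkin–Straus theorem [11] states that the maximum of $w^TGw$ over probability vectors is $1-1/\omega$. Hence the minimum of $w^TM'w$ is $\mu=1-\varepsilon+\varepsilon/\omega$.

Let $\gamma>0$ satisfy $1/2\le\gamma^2\le1$. Extend $M'$ to a matrix $M$ by adding an index $0$, with $M_{00}=1$ and $M_{0i}=3\gamma$. We claim that $p_M$ is convex if and only if $\mu\ge\gamma^2$.

Up to an overall sign, every $z$ has the form $(z_0,u-v)$, where $z_0\ge0$ and $u,v\ge0$ have disjoint supports. Put $U=\|u\|_1$ and $V=\|v\|_1$. The left side of (4) is
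$$3z_0^2+6\gamma z_0(3U-V)+3u^TM'u+3v^TM'v-2u^TM'v.$$
For $z_0=\gamma$, $u=0$ and a minimizing probability vector $v$, it equals $3(\mu-\gamma^2)$. This proves necessity.

If $\mu\ge\gamma^2$, the expression is at least
$$3z_0^2+6\gamma z_0(3U-V)+3\gamma^2(U^2+V^2)-2UV.$$
This is nonnegative when $V\le3U$. When $V>3U$, its minimum over $z_0$ is
$$3\gamma^2(6UV-8U^2)-2UV\ge(10\gamma^2-2)UV\ge0.$$
The claim follows.

Given $k\ge1$, one can find in polynomial time a rational $\gamma>0$ with
$$1-\varepsilon+\frac{\varepsilon}{k+1}<\gamma^2\le1-\varepsilon+\frac{\varepsilon}{k}.$$
Then $p_M$ is convex exactly when $\omega\le k$. $\Box$

## 3 A convex quartic built from a system of lines

Let $q\ge5$ be a prime and $n=q^4$. We index the variables by the points of $\mathbb F_q^4$. For $\alpha\in\mathbb F_q$, put $d_\alpha=(1,\alpha,\alpha^2,\alpha^3)$. Any four of these vectors are linearly independent, by the Vandermonde determinant.

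A *line* will mean a set $i+\mathbb F_qd_\alpha$. Each line has $q$ points, and each point lies on $q$ lines. Two distinct points are *adjacent* if they lie on a common line, which is then unique. Let $W$ be the adjacency matrix.

By a *random pair* $(i,j)$ we mean two independent uniform points of a uniformly chosen line. Its law is symmetric, and each of $i,j$ is uniform on $\mathbb F_q^4$.

**Lemma 3.1.**

*(i) If $j$ and $k$ are adjacent to a point $i$ along different lines, then $j$ and $k$ are distinct and not adjacent. For given $j,k$, there are at most two such points $i$.*

*(ii) For any vectors $u_i$ in a Euclidean space and a random pair $(i,j)$,*
$$\mathbb E\langle u_i,u_j\rangle\le\|\mathbb Eu_i\|_2^2+\frac3q\,\mathbb E\|u_i\|_2^2.$$

*Proof.* In (i), $k-j=(i-j)+(k-i)$ is a sum of nonzero multiples of two different vectors $d_\alpha$. By linear independence, this representation is unique up to the order of the terms, and $k-j$ is not a multiple of a single $d_\alpha$.

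For (ii), consider the operator that averages a function over the points $i+\tau d_\alpha$, with $\tau,\alpha$ uniform in $\mathbb F_q$. It is diagonal in the orthogonal basis of additive characters. Its eigenvalue at frequency $\xi$ is the proportion of $\alpha$ with $\xi\cdot d_\alpha=0$. For $\xi\neq0$ this is at most $3/q$, since a nonzero polynomial of degree at most three has at most three roots. Apply this to each coordinate of $u$. $\Box$

For $t>0$, let $M=I+tW+4t^2J$, and define
$$p(x)=p_M(x)=\sum_ix_i^4+t\sum_{i,j}W_{ij}x_i^2x_j^2+4t^2\Big(\sum_ix_i^2\Big)^2. \tag{5}$$

**Theorem 3.2.** *The form (5) is convex for every $t>0$.*

*Proof.* We verify (4). Fix $z$ and put $w=|z|$. Then
$$w^TWw+2z^TWz=\sum_LT_L,\qquad T_L=\sum_{i,j\in L,\ i\ne j}(w_iw_j+2z_iz_j).$$
On each line $L$, choose a point where $w$ is largest and call it the head of $L$. Let $\mu_L$ be the value of $w$ at the head, and let $r_L$ be the sum of its other values on $L$. We have
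$$T_L=(\mu_L+r_L)^2+2\Big(\sum_{i\in L}z_i\Big)^2-3\sum_{i\in L}w_i^2\ge(\mu_L+r_L)(r_L-2\mu_L).$$
Call $L$ *bad* if $r_L<2\mu_L$. Only bad lines can have $T_L<0$, and for these
$$T_L\ge-\sum_{i,j\in L,\ i\ne j}w_iw_j\ge-2\mu_Lr_L-r_L^2\ge-4\mu_Lr_L.$$

It remains to bound $\Sigma=\sum_{L\text{ bad}}\mu_Lr_L$. Two distinct points lie on at most one line, so $2\Sigma\le\|w\|_1^2$. Let $s_i$ be the sum of $r_L$ over the bad lines with head $i$. Then $\Sigma=\sum_iw_is_i$.

Expand $\sum_is_i^2$. The terms $r_L^2$ contribute at most $2\Sigma$. The terms $r_Lr_{L'}$, where $L\ne L'$ have the same head, expand into products $w_jw_k$. By Lemma 3.1(i), each ordered pair $(j,k)$ occurs at most twice. Hence
$$\sum_is_i^2\le2\Sigma+2\|w\|_1^2\le3\|w\|_1^2,$$
and the Cauchy–Schwarz inequality gives $\Sigma\le\sqrt3\,\|w\|_1\|w\|_2$. Therefore
$$w^TMw+2z^TMz\ge3\|w\|_2^2-4\sqrt3\,t\|w\|_1\|w\|_2+4t^2\|w\|_1^2=\big(\sqrt3\|w\|_2-2t\|w\|_1\big)^2\ge0.\quad\Box$$

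It follows that $\|x\|:=p(x)^{1/4}$ is a norm. We denote its unit ball by $B$.

We next introduce some test vectors. For a probability vector $\pi$, let $g_\pi=\sum_i\pm\sqrt{\pi_i}\,e_i$, with independent uniform signs. For every choice of signs,
$$p(g_\pi)=\|\pi\|_2^2+t\,\pi^TW\pi+4t^2.$$
For every bilinear map $\Phi$,
$$\mathbb E\,\Phi(g_\pi,g_\pi)=\sum_i\pi_i\Phi(e_i,e_i). \tag{6}$$
We use three cases:

- $g$ is $g_\pi$ for $\pi$ uniform on all points;
- $a$ is $g_\pi$ for $\pi$ uniform on a uniformly chosen line;
- $h_j$ is $g_\pi$ for $\pi$ the conditional law of $i$ given $j$ in a random pair.

By (6), $a$ and $g$ have the same covariance matrix. If $1/q\le t\le1/2$, then
$$p(e_i)\le2,\qquad p(g)\le6t^2,\qquad t\le p(a)\le4t,\qquad p(h_j)\le9t^2. \tag{7}$$
The first three bounds follow from
$$p(e_i)=1+4t^2,\qquad p(g)=\frac{1+tq(q-1)}{q^4}+4t^2,\qquad p(a)=\frac1q+t\Big(1-\frac1q\Big)+4t^2.$$
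For the last, $\pi$ has mass $1/q$ at $j$ and mass $1/q^2$ at each neighbour of $j$, so $\|\pi\|_2^2\le2/q^2$. A sample from $\pi$ is a uniform point on a uniform line through $j$. By Lemma 3.1(i), two independent samples can be adjacent only if one of them is $j$ or their lines coincide. Thus $\pi^TW\pi\le3/q$.

These estimates already separate $p$ from the sos-convex quartics.

**Proposition 3.3.** *Let $t=q^{-1/2}$. If $f$ is an sos-convex quartic form with $p\le f\le\gamma p$, then $\gamma\ge n^{1/8}/36$.*

*Proof.* Averaging over sign changes of the variables preserves the hypotheses, so we may assume that $f=p_{M'}$. By Theorem 2.2, there is a Gram matrix $Q$ with $M'\le Q\le3M'$. For a random pair $(i,j)$, Lemma 3.1(ii) and (7) give
$$t\le\mathbb Ef(a)=\mathbb EM'_{ij}\le\mathbb EQ_{ij}\le3\,\mathbb Ef(g)+\frac9q\,\mathbb Ef(e_i)\le36\gamma t^2.\quad\Box$$

## 4 A lower bound for certificates of arbitrary degree

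Theorem 2.2 does not apply to higher degrees or to certificates with denominators. We will show that an approximate form of its coefficient comparison still holds for fourth derivatives. A random walk will then turn this local information into a bound on sublevel sets.

From now on $t=q^{-2/3}$, so that $1/q=t^{3/2}$. By (7),
$$\|e_i\|\le2,\qquad \|g\|\le2t^{1/2},\qquad\|h_j\|\le2t^{1/2},\qquad t^{1/4}\le\|a\|\le2t^{1/4}. \tag{8}$$
We fix an integer $D\ge1$ and put $\Lambda=2D^2$.

### 4.1 A fourth-order estimate for polynomials with a convexity certificate

We start with a standard consequence of Markov's inequality.

**Lemma 4.1.** *Let $\Omega$ be a compact convex set containing a translate of $rB$, where $r>0$. Let $P$ be a polynomial map of degree at most $D$ into a Euclidean space, with $\|P\|_2\le1$ on $\Omega$.*

*(i) For $y,z\in\Omega$, the map $\tau\mapsto P(y+\tau(z-y))$ is $\Lambda$-Lipschitz on $[0,1]$.*

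*(ii) For $y\in\Omega$ and $k\ge1$,*
$$\|P^{(k)}(y)[x_1,\dots,x_k]\|_2\le(\Lambda/r)^k\,\|x_1\|\cdots\|x_k\|.$$

*Proof.* Markov's inequality states that a real polynomial of degree at most $D$, bounded in absolute value by $1$ on $[0,1]$, has derivative bounded by $2D^2$ there. Applying it to $\langle P,\xi\rangle$ for unit vectors $\xi$ gives (i).

In particular, $\|P'(y)[z-y]\|_2\le\Lambda$ for $y,z\in\Omega$. If $y_*+rB\subseteq\Omega$, take $z=y_*\pm rx/\|x\|$ and subtract. This proves (ii) for $k=1$. The general case follows by applying this bound repeatedly to directional derivatives. $\Box$

For a polynomial bounded by $1$ on $\Omega\supseteq B$, Lemma 4.1 bounds the fourth derivative in the direction $a$ by $C\Lambda^4t$. The order $t$ is attained by $p$ on $B$. A certificate improves the power of $t$.

**Lemma 4.2.** *Let $\Omega\supseteq B$ be compact and convex. Suppose that $F$ has a convexity certificate of degree $D$ and that $|F|\le1$ on $\Omega$. Then*
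$$\big|\mathbb E\,F^{(4)}(y)[a^4]\big|\le C\Lambda^6t^{3/2}\quad\text{for all }y\in\Omega.$$

*Proof.* For a random pair $(i,j)$, put
$$\Theta(y)=\mathbb E\,F^{(4)}(y)[e_i,e_i,e_j,e_j].$$
Averaging over the signs of $a$ gives
$$\mathbb E\,F^{(4)}(y)[a^4]=3\Theta(y)-\frac2q\,\mathbb E\,F^{(4)}(y)[e_i^4].$$
The last term is at most $C\Lambda^4t^{3/2}$ in absolute value. It therefore suffices to bound $\Theta$.

*Step 1: choice of a point.* Let $y_0$ maximize $|\Theta|$ on $\Omega$. Put $r=1/(2\Lambda)$ and $\Omega'=(1-r)y_0+r\Omega\subseteq\Omega$. This set contains a translate of $rB$. By Lemma 4.1(i),
$$|\Theta(y)|\ge\tfrac12\max_\Omega|\Theta|\quad\text{for all }y\in\Omega'. \tag{9}$$
Take $\sigma$ and $Z$ as in (2), and let $y_1$ maximize $\sigma$ on $\Omega'$. Since $\Omega'$ has interior points, $\sigma(y_1)>0$. Rescale $\sigma$ and $Z$ so that $\sigma(y_1)=1$.

*Step 2: a square root of the Hessian.* The entries of $Z$ have degree at most $D$, because leading terms cannot cancel on the diagonal of $Z^TZ$. On $\Omega'$ we have $0\le\sigma\le1$ and
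$$\|Z(y)v\|_2^2=\sigma(y)F''(y)[v,v]\le\Lambda^2\|v\|^2.$$
By Lemma 4.1(ii) on $\Omega'$, each differentiation of $\sigma$ or $Zv$ in a direction $x$ multiplies the corresponding bound by at most $2\Lambda^2\|x\|$.

The matrix $R=\sigma^{-1/2}Z$ is smooth in a neighbourhood of $y_1$ in $\mathbb R^n$. There it satisfies $F''(y)[v,v']=\langle R(y)v,R(y)v'\rangle$. Write
$$R_0(v)=R(y_1)v,\qquad R_1(x;v)=R'(y_1)[x]\,v,\qquad R_2(x,x';v)=R''(y_1)[x,x']\,v.$$
Since $\sigma(y_1)=1$, the product and chain rules give
$$\begin{aligned}
\|R_0(v)\|_2&\le\Lambda\|v\|,\\
\|R_1(x;v)\|_2&\le C\Lambda^3\|x\|\|v\|,\\
\|R_2(x,x';v)\|_2&\le C\Lambda^5\|x\|\|x'\|\|v\|.
\end{aligned}\tag{10}$$

*Step 3: two expressions for $\Theta(y_1)$.* Differentiating the factorization twice yields
$$\begin{aligned}
F^{(4)}(y_1)[x,x',v,v']={}&\langle R_1(x;v),R_1(x';v')\rangle+\langle R_1(x';v),R_1(x;v')\rangle\\
&+\langle R_2(x,x';v),R_0(v')\rangle+\langle R_0(v),R_2(x,x';v')\rangle.
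\end{aligned}$$
Put $u_i=R_1(e_i;e_i)$ and
$$\eta_1=\mathbb E\langle R_2(e_i,e_i;e_j),R_0(e_j)\rangle,\qquad \eta_2=\mathbb E\langle R_2(e_i,e_j;e_i),R_0(e_j)\rangle.$$
For $(x,x',v,v')$, substitute first $(e_i,e_i,e_j,e_j)$ and then $(e_i,e_j,e_i,e_j)$. The symmetry of $F^{(4)}$ and of the law of $(i,j)$ gives
$$\Theta(y_1)=2\,\mathbb E\|R_1(e_i;e_j)\|_2^2+2\eta_1, \tag{11}$$
$$\Theta(y_1)=\mathbb E\langle u_i,u_j\rangle+\mathbb E\langle R_1(e_j;e_i),R_1(e_i;e_j)\rangle+2\eta_2. \tag{12}$$
By the Cauchy–Schwarz inequality and (11), the middle term of (12) is at most $\frac12\Theta(y_1)-\eta_1$. Also, the first term on the right of (11) is nonnegative. Hence
$$2\eta_1\le\Theta(y_1)\le2\,\mathbb E\langle u_i,u_j\rangle-2\eta_1+4\eta_2. \tag{13}$$

*Step 4: estimates.* By (6), $\mathbb Eu_i=\mathbb ER_1(g;g)$. Thus (8) and (10) give $\|\mathbb Eu_i\|_2\le C\Lambda^3t$ and $\|u_i\|_2\le C\Lambda^3$. By Lemma 3.1(ii),
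$$\mathbb E\langle u_i,u_j\rangle\le C\Lambda^6(t^2+1/q)\le C\Lambda^6t^{3/2}.$$
To estimate $\eta_1$ and $\eta_2$, condition on $j$. By (6), the conditional expectations of $R_2(e_i,e_i;e_j)$ and $R_2(e_i,e_j;e_i)$ are the averages, over the signs of $h_j$, of
$$R_2(h_j,h_j;e_j)\quad\text{and}\quad R_2(h_j,e_j;h_j).$$
Both have Euclidean norm at most $C\Lambda^5t$. Moreover,
$$\mathbb E\|R_0(e_j)\|_2^2=\mathbb E\|R_0(g)\|_2^2\le4\Lambda^2t.$$
Therefore $|\eta_1|,|\eta_2|\le C\Lambda^6t^{3/2}$. Now (13) and (9) give $\max_\Omega|\Theta|\le C\Lambda^6t^{3/2}$. $\Box$

### 4.2 The lower bound

We can now prove the main result.

**Theorem 4.3.** *Let $q\ge5$ be a prime and $n=q^4$. Let $B=\{p\le1\}$, where $p$ is the convex form (5) with $t=q^{-2/3}$. Suppose that the polynomials $F_1,\dots,F_m$ have convexity certificates of degree $D$ and that*
$$B\sub\{x:F_1(x)\le0,\dots,F_m(x)\le0\}\subseteq\Gamma B,$$
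*where either inclusion may be an equality. Then*
$$\Gamma\,D^3\log(2m)\ge c\,n^{1/96}$$
*for an absolute constant $c>0$.*

*Proof.* *Step 1: normalization.* Discard any constant $F_k$. Each remaining one has $F_k(0)<0$, since a nonconstant convex polynomial has no local maximum. Let $\mathcal F$ consist of the at most $2m$ polynomials
$$x\longmapsto1+F_k(\pm x)/|F_k(0)|.$$
They vanish at $0$ and have certificates of degree $D$. The set
$$\Omega=\{x:F(x)\le1\text{ for all }F\in\mathcal F\}$$
is compact, convex and symmetric, and $B\subseteq\Omega\subseteq\Gamma B$. For $y\in\Omega$, convexity gives $F(y)\ge-F(-y)\ge-1$. Thus Lemmas 4.1 and 4.2 apply to every $F\in\mathcal F$.

Let $c_0\le1/8$ be a small positive absolute constant, and put
$$\beta=2\log(16m),\qquad \theta=\frac{c_0}{\beta},\qquad \rho=\theta\Lambda^{-3/2}t^{1/8},\qquad s=\lceil t^{-3/4}\rceil=\lceil\sqrt q\,\rceil.$$
The random vector $b=\rho t^{-1/4}a$ satisfies $\rho\le\|b\|\le2\rho$. Our choices ensure that
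$$\Lambda\|b\|\le2\theta\le\tfrac14,\qquad \max\big\{\Lambda^2\rho^2t^{1/2},\ \Lambda^6\rho^4t^{1/2},\ \Lambda^6\rho^6\big\}\le\theta^2t^{3/4}. \tag{14}$$

*Step 2: one random step.* Call $y$ *safe* if $F(y)<1/2$ for all $F\in\mathcal F$. If $y$ is safe, the segment from $y$ to $y+b$ lies in $\Omega$. Indeed, as long as it stays in $\Omega$, every $F\in\mathcal F$ changes by at most $\Lambda\|b\|\le1/4$, so none can reach the value $1$.

Fix a safe $y$ and $F\in\mathcal F$, and let $X=F(y+b)-F(y)$. Then $|X|\le2\theta$. Since $a$ and $g$ have the same covariance, Lemma 4.1 and (8) give
$$\mathbb E\,F''(y)[b^2]\le4\Lambda^2\rho^2t^{1/2},\qquad \mathbb E\big(F'(y)[b]\big)^2\le4\Lambda^2\rho^2t^{1/2}. \tag{15}$$
Expand $X$ by Taylor's formula with a remainder of order six. The odd terms have mean zero, because $b$ is symmetric. Using (15) for the second-order term, Lemma 4.2 for the fourth-order term and Lemma 4.1 for the remainder, we obtain
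$$\mathbb EX\le C\big(\Lambda^2\rho^2t^{1/2}+\Lambda^6\rho^4t^{1/2}+\Lambda^6\rho^6\big)\le C\theta^2t^{3/4}.$$

Taylor's formula with a remainder of order three gives
$$\big|X-F'(y)[b]-\tfrac12F''(y)[b^2]\big|\le C\Lambda^3\rho^3.$$
Here $0\le F''(y)[b^2]\le1$, so this quantity is at least its own square. By (14) and (15), it follows that $\mathbb EX^2\le C\theta^2t^{3/4}$.

Since $|\beta X|\le1$, we conclude that
$$\mathbb Ee^{\beta X}\le1+\beta\,\mathbb EX+\beta^2\,\mathbb EX^2\le1+Cc_0^2t^{3/4}\le1+\frac1{2s}, \tag{16}$$
provided that $c_0$ is small enough.

*Step 3: the random walk.* Let $b_1,\dots,b_s$ be independent copies of $b$. Start at $Y_0=0$. Set $Y_k=Y_{k-1}+b_k$ if $Y_{k-1}$ is safe, and $Y_k=Y_{k-1}$ otherwise. By (16),
$$\mathbb Ee^{\beta F(Y_s)}\le\Big(1+\frac1{2s}\Big)^s<2\quad\text{for every }F\in\mathcal F.$$
Hence the probability that $Y_s$ is not safe is at most $4me^{-\beta/2}=1/4$.

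Two independent random lines meet with probability at most $n(q/n)^2=q^{-2}$. So the lines supporting $b_1,\dots,b_s$ fail to be pairwise disjoint with probability at most $s^2/(2q^2)\le2/5$.

There is therefore an outcome in which $Y_s$ is safe and the supports are pairwise disjoint. In this outcome the walk never stopped, so $Y_s=b_1+\dots+b_s\in\Omega$. Since $p$ is a polynomial in the $x_i^2$ with nonnegative coefficients,
$$\Gamma^4\ge p(Y_s)\ge\sum_{k=1}^sp(b_k)\ge s\rho^4.$$
Finally, $t^{-1/16}=q^{1/24}=n^{1/96}$, and so
$$\Gamma\ge\theta\Lambda^{-3/2}t^{1/8-3/16}\ge\frac{c\,n^{1/96}}{D^3\log(2m)}.\quad\Box$$

Taking $m=1$ and $F_1=F-1$ gives the following statement about polynomial norms.

**Corollary 4.4.** *Let $F$ be a positive definite form of degree $2d$ with a convexity certificate of degree $D$. If*
$$F^{1/(2d)}\le p^{1/4}\le\Gamma F^{1/(2d)},$$
*then $\Gamma D^3\ge c\,n^{1/96}$. In particular, every convexity certificate of $p$ itself has degree at least $c\,n^{1/288}$.*

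In infinite dimensions, no degree is sufficient. Call a polynomial on a Banach space sos-convex if its restrictions to all finite-dimensional subspaces are sos-convex.

**Corollary 4.5.** *There is a real Banach space with an unconditional basis such that the fourth power of its norm is a polynomial, but no even power of any equivalent norm is an sos-convex polynomial.*

*Proof.* Take the $\ell_4$-sum of the spaces $(\mathbb R^{q^4},p^{1/4})$ over all primes $q\ge5$. The norm is invariant under sign changes of the coordinates. Its fourth power is the sum of the forms (5), which is a continuous quartic polynomial by the polarization formula.

Suppose that $N$ is an equivalent norm and that $N^{2d}$ is sos-convex. After rescaling $N$, Corollary 4.4 applies on every summand with the same $\Gamma$ and with $D=2d$. This is impossible for large $q$. $\Box$

## 5 Conclusions

The semi-infinite LMI that arises from the Kantorovich function is equivalent to the inequality (4) for a nonnegative matrix. In the range of coefficients produced by Kantorovich functions, it reduces to $\Delta_{ij}\le6$ and always has an sos certificate. Just outside this range, it is NP-hard to test. Further out, it has explicit solutions whose unit balls are polynomially far from every set defined by $2^{n^c}$ inequalities with convexity certificates of degree $n^c$.

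Several questions remain. We have not optimized the exponents in Proposition 3.3 and Theorem 4.3, and we do not know their best values. In particular, is there a quartic norm whose approximation within a constant factor requires sos-convex forms of degree $n^{1-o(1)}$? Also, Theorem 4.3 concerns inequalities in the original variables. Does every convex quartic ball have a constant-factor semidefinite approximation of polynomial size when auxiliary variables are allowed?
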